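# How Many Controllers Does Provably Safe Meta Reinforcement Learning Need? Tight Bounds on Library Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A library of controllers trained in advance can be composed at runtime to avoid obstacles that were unknown during training. We ask how large the library must be if composition is to be safe whenever some controller can keep a clearance $\epsilon$ for $H$ steps. For Lipschitz systems on a cube in $\mathbb R^n$ with adversarial additive model error, and for $\log(1/\epsilon)\le H\le\infty$, the worst-case answer is $2^{\Theta(\min\{H,\epsilon^{-\alpha}\})}$. Without model error, $\alpha=n$. For $n\ge2$, we get $\alpha=n-1$ if the error lies in a box, and $\alpha=(n-1)/2$ if it lies in a Euclidean ball. The lower bound holds for one fixed single-input system, against arbitrary feedback laws and selection rules. The upper bound uses ReLU networks when $H$ is finite and general feedback laws when $H=\infty$. We also prove an exponential lower bound for an open set of error-free, controllable systems on the two-dimensional torus.

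## I. INTRODUCTION

Meta reinforcement learning prepares an agent for tasks that are revealed only after training. Sun, Fatnassi, Santa Cruz and Shoukry [1] showed how to do this with a safety guarantee. They train one neural network (NN) for each transition of a finite abstraction. Once the obstacles are known, they compute a set of safe initial states and select a network for each abstract state. Sun and Shoukry [2] extended the method to temporal logic tasks.

The computed set is always safe, but it may be much smaller than the true safe set. It is described in [1] as $\epsilon$ sub-optimal, with the quantification omitted. Two questions remain: (i) *how many networks are needed to recover the true safe set up to a given accuracy*, and (ii) *how much does composition save over storing a controller for each task*?

In this paper, we measure accuracy by clearance from the obstacles and answer both questions for the worst Lipschitz system. Over long horizons, the logarithm of the library size has the same order as when one stores a controller for every task distinguishable at resolution $\epsilon$. The shape of the model-error bound determines this order. A much smaller library can lose almost the whole safe set, measured by volume.

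Earlier positive results use additional assumptions. Approximate bisimulation gives clearance guarantees for incrementally stable systems [3]. Robust completeness [4], [5] compares with controllers that tolerate an extra disturbance of size $\eta$ at every step. Under that comparison, rounding shows that $O(\eta^{-m})$ constant inputs suffice, where $m$ is the input dimension. Cho et al. [6] bound the number of controllers polynomially for finite-dimensional task families with bounded rates of performance loss. Invariance entropy [7] gives exponential counts, but these count input *sequences* for a *single* safe set, and a few controllers can generate exponentially many sequences by switching. Our lower bounds allow unrestricted switching, and we are not aware of earlier bounds of this kind.

The proofs use the counting of de Bruijn-type sequences by Eulerian circuits [8] and Bronshtein's entropy bound [10]. Our treatment of model error is inspired by Smale's embedding of arbitrary dynamics into an invariant hypersurface of a competitive system [9].

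## II. PROBLEM FORMULATION

### A. Notation

Norms and distances are Euclidean unless indicated. We write $B_r$ for the closed ball of radius $r$ at the origin, $\oplus$ for the Minkowski sum, and $\mathbf 1$ for the all-ones vector. Volume is normalized so that the state space has volume one. Constants $c,C>0$ may change between occurrences. They may depend on the system, but not on $\epsilon$, $H$, the task or the library.

### B. Dynamical Model and Controller Library

We consider
$$x_{k+1}=f(x_k,u_k)+g_k,\qquad u_k\in\mathcal U=[0,1]^m,\quad g_k\in\mathcal D. \tag{1}$$
The state space $\mathcal X\subset\mathbb R^n$ is a closed cube, $f$ is Lipschitz, $\mathcal D$ is compact, and $f(\mathcal X,\mathcal U)\oplus\mathcal D\subseteq\mathcal X$. As in the safety analysis of [1], a guarantee must hold for all errors in $\mathcal D$.

**Definition II.1.** Let $n\ge2$ and $1\le p\le2$.

- $\mathcal D$ is *$p$-sharp* if there are $g^*\in\mathcal D$, $\kappa>0$ and orthonormal coordinates $(z,y)\in\mathbb R^{n-1}\times\mathbb R$ such that
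$$\mathcal D-g^*\subseteq\{(z,y):y\le-\kappa\|z\|^p\}.\tag{2}$$
- $\mathcal D$ is *$p$-smooth* if it is convex with nonempty interior and, when $p>1$, its outer unit normal is Hölder continuous with exponent $p-1$.

A *library* $\mathfrak N$ is a finite set of maps $\mathcal X\to\mathcal U$. At each step, a *selection rule* chooses one member and applies its output. The rule may depend on the task and on the entire history. This includes the activation maps of [1].

### C. Task and Specification

A task is an obstacle set $\mathcal O\subseteq\mathcal X$. Fix a safety horizon $H\in\{1,2,\dots\}\cup\{\infty\}$. The safety specification of [1] is the case $H=\infty$.

- $\mathrm{Safe}_\epsilon(\mathcal O)$ is the set of initial states from which some causal controller guarantees $\operatorname{dist}(x_k,\mathcal O)>\epsilon$ for all $k\le H$.
- $\mathrm{Safe}(\mathcal O;\mathfrak N)$ is the set of initial states from which some selection rule over $\mathfrak N$ guarantees $x_k\notin\mathcal O$ for all $k\le H$.

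**Definition II.2.** A library is *$\epsilon$-complete* if $\mathrm{Safe}_\epsilon(\mathcal O)\subseteq\mathrm{Safe}(\mathcal O;\mathfrak N)$ for every task $\mathcal O$.

### D. Main Problem

**Problem II.3.** Given (1), let $N(\epsilon,H)$ be the smallest size of an $\epsilon$-complete library. Determine how fast $N(\epsilon,H)$ can grow for a fixed system.

## III. FRAMEWORK

The lower bound, constructed in Section IV, has three ingredients.

- A chaotic map on a cube has exponentially many long periodic orbits, none of which comes close to itself. Each orbit defines a task whose obstacles fill the gaps between its points.
- The first input determines the orbit that the system follows. No input is safe for two of these tasks.
- When there is model error, the cube is placed in a strongly repelling hyperplane. The error $g^*$ keeps the state in this hyperplane. Every other error pushes it to the side away from the obstacles, so the tasks remain solvable.

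The upper bound, constructed in Section V, uses the fact that a set of reachable states is a union of translates of $\mathcal D$. It suffices to store a controller for each such set at resolution $\epsilon$. Section VI shows that the two bounds match. Section VII gives a lower bound that survives perturbation of the dynamics.

## IV. A SYSTEM WHOSE TASKS CANNOT SHARE INPUTS

We treat two cases together. In the *error-free case*, $\mathcal D=\{0\}$ and we put $d=n$. In the *sharp case*, (2) holds and we put $d=n-1$.

### A. Separated Periodic Orbits

Fix an odd integer $b\ge8\cdot3^d+2$. On the $j$th *lap* $[j/b,(j+1)/b]$, for $0\le j<b$, define
$$\chi(t)=\begin{cases}bt-j&j\text{ even},\\ j+1-bt&j\text{ odd}.\end{cases}$$
Extend $\chi$ by $0$ on $(-\infty,0]$, by $|t-2|$ on $[1,3]$, and by $1$ on $[3,\infty)$. Let $\phi:\mathbb R^d\to[0,1]^d$ apply $\chi$ to each coordinate.

A word of $\ell$ lap indices determines the interval of points whose first $\ell$ orbit points visit those laps. These are exactly the grid intervals of length $b^{-\ell}$.

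The words of two adjacent intervals have letter sums that differ by $\pm1$. Indeed, if the intervals lie in the same lap, their images are adjacent and we use induction on $\ell$. Otherwise their images coincide and their first letters differ by one.

We use either all $a=b$ letters, or only the $a=b-2$ letters $1,\dots,b-2$. The second choice is needed only for smooth systems. Identify the letters with their residues in $\mathbb Z_a$, and set
$$S=\{0,2,4,\dots,a-3\}\subset\mathbb Z_a .$$
A word in $(\mathbb Z_a^d)^\ell$ determines a cube of side $b^{-\ell}$. Call the word *admissible* if its letter sum lies in $S^d$. No two elements of $S$ differ by $\pm1$ modulo $a$. Hence
$$\text{cubes of distinct admissible words are at least }b^{-\ell}\text{ apart.}\tag{3}$$

Put $\Delta=|S|^d$ and $T_\ell=\Delta a^{d(\ell-1)}$.

**Lemma IV.1.** For every $\ell\ge2$ there is a set $\Sigma_\ell$ of at least $2^{T_\ell}$ sequences over $\mathbb Z_a^d$, each of period $T_\ell$, with the following properties.

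1. In one period, the windows of length $\ell$ are admissible and pairwise distinct.
2. All the sequences begin with $\ell$ zeros, and they agree with each other in coordinates $2,\dots,d$.

*Proof.* Form a directed graph whose vertices are the words of length $\ell-1$. Each admissible word is an edge from its prefix to its suffix. All in-degrees and out-degrees equal $\Delta$, and there are $T_\ell$ edges.

We claim that the graph is strongly connected. The edge with letter sum $s$ takes $v$ to $Mv+Es$, where
$$M(v_1,\dots,v_{\ell-1})=\Big(v_2,\dots,v_{\ell-1},-\sum_iv_i\Big),\qquad Es=(0,\dots,0,s).$$
A sequence whose window sums all vanish is $\ell$-periodic, so $M^\ell=I$. Let $e_i$ be the $i$th unit vector. A walk of $\ell$ steps whose only nonzero sum is $2e_i$ therefore takes $v$ to $v+M^jE(2e_i)$, with $0\le j<\ell$ at our choice. For $j\le\ell-2$ these increments form a triangular system with diagonal entries $2$. Since $a$ is odd, they generate the finite group of vertices. This proves the claim.

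By the BEST theorem [8], a strongly connected digraph with $V$ vertices and all in-degrees and out-degrees equal to $\Delta$ has at least $((\Delta-1)!)^V$ Eulerian circuits. Moreover,
$$(\Delta-1)!\ge(\Delta/e)^\Delta/\Delta\ge(\Delta/4)^\Delta .$$
Starting each circuit at the all-zero edge gives at least $(\Delta/4)^{T_\ell}$ sequences with property 1.

Coordinates $2,\dots,d$ can be filled in at most $a^{(d-1)T_\ell}$ ways. Since $|S|\ge a/3$, one filling is shared by at least $(a/(4\cdot3^d))^{T_\ell}\ge2^{T_\ell}$ sequences. ∎

Each $\sigma\in\Sigma_\ell$ is the itinerary of a unique point of $[0,1]^d$, which we call $c_2^\sigma$. Define
$$c_1^\sigma=c_2^\sigma+2\cdot\mathbf 1,\qquad c_{k+1}^\sigma=\phi(c_k^\sigma)\quad(k\ge2).$$
The recursion also holds for $k=1$. From $k=2$ onward the orbit has period $T_\ell$, and by (3) its distinct points are at least $b^{-\ell}$ apart.

### B. The Dynamics

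We first construct a $C^\infty$ curve $\zeta:[0,1]\to[0,1]^d$ that passes through $c_2^\sigma$ for all $\ell$ and all $\sigma\in\Sigma_\ell$.

By property 2, the points of level $\ell$ lie on one segment inside the cube of the all-zero word of length $\ell$. These cubes are nested. Traverse the segments in order, joining consecutive ones by straight lines. Spend time proportional to $\ell^{-2}$ on each of the two legs of level $\ell$, using a fixed smooth step function that is flat at both ends. The $j$th derivative on these legs is $O(b^{-\ell}\ell^{2j})$. It tends to zero as $\ell\to\infty$, so the curve extends smoothly to its endpoint.

Let $\lambda\ge1$ be a Lipschitz constant of $\phi$. In the sharp case, put $\Lambda=2\lambda^p$, $R=\kappa d$ and $\psi(y)=2R\tanh(\Lambda y/R)$. Then
$$\psi(0)=0,\qquad \psi(y)\le-\min\{\Lambda|y|,R\}\quad\text{for }y\le0.\tag{4}$$
Define
$$f_0(z,y)=(\phi(z),\psi(y))-g^*,\qquad f_1(u)=(\zeta(u)+2\cdot\mathbf 1,\,0)-g^*,$$
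and let $P=([0,1]^d\cup[2,3]^d)\times\{0\}$. In the error-free case, omit the coordinate $y$ and put $g^*=0$.

Choose a ball $W$ containing $P$, $f_0(\mathbb R^n)\oplus\mathcal D$ and $f_1([0,1])\oplus\mathcal D$. Let $\omega:\mathbb R^n\to[0,1]$ be smooth, equal to $0$ on $W$ and equal to $1$ outside $W\oplus B_1$. The system is
$$f(x,u)=(1-\omega(x))f_0(x)+\omega(x)f_1(u).\tag{5}$$
The state space is any cube $\mathcal X\supseteq W\oplus B_2$. Every successor state lies in $W$. We call $\mathcal X_0=\mathcal X\setminus(W\oplus B_1)$ the *start region*. Nothing in this definition depends on $\epsilon$ or $H$.

### C. The Tasks

Fix $\epsilon<1/2$ and $\sigma\in\Sigma_\ell$. In the sharp case, set
$$C_k=\{(z,y):y\le-\tfrac\kappa2\|z-c_k^\sigma\|^p\},\qquad w=2\epsilon+(4\epsilon/\kappa)^{1/p}.$$
In the error-free case, set $C_k=\{c_k^\sigma\}$ and $w=2\epsilon$.

Take a grid of closed cubes of diameter $\epsilon$. Let $\mathcal O_\sigma$ be the union of those cubes that meet $P$ and have distance greater than $\epsilon$ from $\bigcup_kC_k$.

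**Lemma IV.2.** For every horizon, $\mathcal X_0\subseteq\mathrm{Safe}_\epsilon(\mathcal O_\sigma)$.

*Proof.* A start state has distance at least $1-\epsilon>\epsilon$ from $\mathcal O_\sigma$. Apply a first input with $\zeta(u)=c_2^\sigma$. It suffices to show that $x_k\in C_k$ for all $k\ge1$. This is immediate in the error-free case.

In the sharp case, (2) gives $x_1\in C_1$. Suppose $x_k=(z,y)\in C_k$, and put $r=\|\phi(z)-c_{k+1}^\sigma\|$. Then
$$\kappa r^p\le\kappa\lambda^p\|z-c_k^\sigma\|^p\le\Lambda|y|.$$
Also $\kappa r^p\le R$, because $r\le\sqrt d$. By (4), $\psi(y)\le-\kappa r^p$.

Write $g_k-g^*=(h,v)$. The next state $(z',y')$ satisfies
$$y'=\psi(y)+v\le-\kappa(r^p+\|h\|^p)\le-\tfrac\kappa2(r+\|h\|)^p\le-\tfrac\kappa2\|z'-c_{k+1}^\sigma\|^p .$$
Thus $x_{k+1}\in C_{k+1}$. ∎

**Lemma IV.3.** Suppose that
$$(\lambda+1)w<b^{-\ell}\qquad\text{and}\qquad T_\ell+1\le H.\tag{6}$$
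Then there are pairwise disjoint closed sets $U_\sigma\subseteq[0,1]$, for $\sigma\in\Sigma_\ell$, with the following property. Any trajectory from $\mathcal X_0$ that avoids $\mathcal O_\sigma$ up to time $H$ under the constant error $g^*$ has its first input in $U_\sigma$.

*Proof.* Under this error and first input $u$, the state at time $k\ge1$ is the point of $P$ with
$$z_k(u)=\phi^{k-1}(\zeta(u)+2\cdot\mathbf 1),$$
regardless of later inputs. Define
$$U_\sigma=\{u:\|z_k(u)-c_k^\sigma\|\le w\text{ for }1\le k\le T_\ell+1\}.$$
Two distinct sequences have different windows at some position in the period. By (3), their orbits are then at least $b^{-\ell}>2w$ apart at that position. Hence the sets $U_\sigma$ are disjoint.

A point of $P\setminus\mathcal O_\sigma$ is within $2\epsilon$ of some $C_j$, so its $z$-component is within $w$ of $c_j^\sigma$. Apply this to a safe trajectory. At time $1$ we must have $j=1$, because $z_1\in[2,3]^d$.

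If $\|z_k-c_k^\sigma\|\le w$, then $\|z_{k+1}-c_{k+1}^\sigma\|\le\lambda w$. Any orbit point within $w$ of $z_{k+1}$ is therefore within $(\lambda+1)w<b^{-\ell}$ of $c_{k+1}^\sigma$, and so equals it. Induction gives $u\in U_\sigma$. ∎

## V. A LIBRARY FOR AN ARBITRARY SYSTEM

### A. Counting Reachable Sets

**Lemma V.1.** Assume one of the following:

- $\mathcal D$ is arbitrary and $\alpha=n$;
- $\mathcal D$ is $p$-smooth and $\alpha=(n-1)/p$;
- $\mathcal D$ is a convex polytope of dimension at least two and $\alpha=n-1$.

For $\epsilon\le1/2$ there is a family $\mathcal K$ with $\log|\mathcal K|\le C\epsilon^{-\alpha}$ such that every set $K=Y\oplus\mathcal D\subseteq\mathcal X$ has some $K'\in\mathcal K$ with
$$K\oplus B_{\epsilon/2}\subseteq K'\subseteq K\oplus B_\epsilon.\tag{7}$$

The proof is in Appendix A.

### B. One Feedback Law for Each Set

Fix $K'\in\mathcal K$. We define a feedback law $\Psi_{K'}$.

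**Infinite horizon.** Call a set $Z\subseteq\mathcal X$ *invariant* if every $x\in Z$ has an input with $f(x,u)+\mathcal D\subseteq Z$. The union $I$ of all invariant subsets of $K'\cap\mathcal X$ is invariant. Let $\Psi_{K'}(x)$ be an input with $f(x,u)+\mathcal D\subseteq I$ if one exists, and arbitrary otherwise.

**Finite horizon.** Let $L\ge2$ be a Lipschitz constant of $f$, and put $\eta=\epsilon L^{-H}/2$. In the *inflated system*, the successor of $(x,u)$ may be any point of $\mathcal X$ in $f(x,u)+(\mathcal D\oplus B_\eta)$.

Let $\tau(x)$ be the largest $t\le H$ for which a controller of the inflated system can keep the next $t$ states in $K'$. Let $u^*(x)$ be the first input of such a controller, chosen arbitrarily if $\tau(x)=0$.

Partition $\mathcal X$ into equal cubes of diameter at most $\eta/(2L)$, and fix an $\eta/(2L)$-net of $\mathcal U$. In each cube $q$, choose $x_q$ maximizing $\tau$. Let $\Psi_{K'}$ take on $q$ the value $u_q$ obtained by rounding $u^*(x_q)$ to the net.

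For $x\in q$ we have $\|f(x,u_q)-f(x_q,u^*(x_q))\|\le\eta$. Every true successor $x'$ of $x$ is thus an inflated successor of $x_q$. Consequently,
$$\tau(x)\ge1\ \Longrightarrow\ x'\in K'\text{ and }\tau(x')\ge\tau(x)-1.\tag{8}$$

## VI. THEORETICAL GUARANTEES

### A. Lower Bound

**Theorem VI.1.** Let $\mathcal D=\{0\}$ and $\alpha=n$, or let $\mathcal D$ be $p$-sharp and $\alpha=(n-1)/p$. For every $\theta\in(0,1)$ there are a single-input Lipschitz system (1) and constants $c,\epsilon_0,H_0>0$ such that the following holds. Let $\epsilon\le\epsilon_0$, $H_0\le H\le\infty$ and $Q=2^{c\min\{H,\epsilon^{-\alpha}\}}$.

1. $N(\epsilon,H)\ge Q$.
2. For every library $\mathfrak N$ of Borel maps, there is a finite union of cubes $\mathcal O$ such that $\mathrm{Safe}_\epsilon(\mathcal O)$ contains a set of volume at least $1-\theta$, while $\mathrm{Safe}(\mathcal O;\mathfrak N)$ is contained in a set of volume at most $\theta+|\mathfrak N|/Q$.

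If $\alpha$ is replaced by any smaller positive number, $f$ can be taken to be $C^\infty$.

*Proof.* Use (5) with $a=b$, and take $\mathcal X$ so large that $\mathcal X_0$ has volume at least $1-\theta$. Let $\ell$ be the largest integer satisfying (6). For small $\epsilon$ and large $H$ we have $\ell\ge2$, and maximality gives
$$T_\ell\ge c\min\{H,\ w^{-d\log a/\log b}\}.\tag{9}$$
Since $w^{-d}\ge c\epsilon^{-\alpha}$, we obtain $|\Sigma_\ell|\ge Q$ after adjusting $c$.

At a given start state, the library offers at most $|\mathfrak N|$ inputs. By Lemma IV.3, this state belongs to $\mathrm{Safe}(\mathcal O_\sigma;\mathfrak N)$ for at most $|\mathfrak N|$ values of $\sigma$. By Lemma IV.2, it belongs to every $\mathrm{Safe}_\epsilon(\mathcal O_\sigma)$. This proves part 1.

For part 2, consider the Borel sets
$$\{x\in\mathcal X_0:\Psi(x)\in U_\sigma\text{ for some }\Psi\in\mathfrak N\}.$$
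Their volumes sum to at most $|\mathfrak N|$, so one of them has volume at most $|\mathfrak N|/Q$. Its union with $\mathcal X\setminus\mathcal X_0$ contains the corresponding $\mathrm{Safe}(\mathcal O_\sigma;\mathfrak N)$.

For the smooth version, use $a=b-2$. All coordinates of $c_k^\sigma$ with $k\ge2$ then lie in $[1/b,1-1/b]$. Let $\varsigma:[0,1]\to[0,1]$ be smooth, equal to the identity on this interval, and constant near $0$ and near $1$. The kinks of $\chi$ occur only where its value is $0$ or $1$, so $\varsigma\circ\chi$ is smooth.

Replace $\chi$ by $\varsigma\circ\chi$ in the definition of $\phi$. Lemmas IV.2 and IV.3 still hold, since they use only the range of $\phi$, its Lipschitz constant and the identities $\phi(c_k^\sigma)=c_{k+1}^\sigma$. By (9), the exponent is now $\alpha\log(b-2)/\log b$, which tends to $\alpha$ as $b$ grows. ∎

The library fails under a constant error, so the theorem also covers the deterministic Lipschitz errors assumed in [1]. That construction has at most $|\mathbb X|^2|\mathbb P|$ networks, where $\mathbb X$ and $\mathbb P$ are its state and controller partitions. To be $\epsilon$-complete on (5), one of these partitions must have $2^{\Omega(\epsilon^{-\alpha})}$ cells. This is consistent with the theorems of [1], whose guarantees apply within the computed safe set.

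### B. Matching Upper Bound

**Theorem VI.2.** Under the assumptions of Lemma V.1, every system (1) satisfies
$$\log N(\epsilon,H)\le C\min\{H+\log(1/\epsilon),\ \epsilon^{-\alpha}\}\qquad(\epsilon\le1/2).$$
For finite $H$, the library can consist of ReLU networks, with time-invariant activation maps that are constant on grid cells. For $H=\infty$, it consists of general feedback laws.

*Proof.* Given $\mathcal O$, fix a controller with clearance $\epsilon$ for each $x_0\in\mathrm{Safe}_\epsilon(\mathcal O)$. Let $K$ be the set of all states that these controllers can reach at times $1\le k\le H$. It is a union of translates of $\mathcal D$. The set $K'$ given by (7) is disjoint from $\mathcal O$.

Suppose $H=\infty$. Then $K$ is invariant, so $K\subseteq I$. Every such $x_0$ has an input that sends it into $K$ for all errors. Hence $\Psi_{K'}$ is safe from $x_0$, and $|\mathcal K|$ laws suffice.

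Suppose $H$ is finite. We claim that $\tau(x_0)=H$. In the inflated system, split each observed error into an element of $\mathcal D$ and an element of $B_\eta$. Simulate (1) from $x_0$ with the first parts, and apply the inputs of the fixed controller to both systems. The simulated state stays in $K$, and the two states differ by at most
$$\eta(1+L+\dots+L^{H-1})\le\epsilon/2.$$
The claim follows from (7). By (8), $\Psi_{K'}$ is safe from $x_0$.

Two libraries can implement these laws. The first consists of the constant inputs in the net, and has size at most $(CL^{H+1}/\epsilon)^m$.

For the second, color the grid cubes with $2^n$ colors according to the parities of their indices. Let $h$ be their side length. For each $K'$ and each color, use
$$x\mapsto\sum_{q\text{ of that color}}u_q\max\{0,\,1-2\operatorname{dist}_{\ell_1}(x,q)/h\}.$$
This is a ReLU network with two hidden layers. At most one term is nonzero at any point, so it takes values in $\mathcal U$ and equals $u_q$ on each cube $q$ of its color. This library has size at most $2^n|\mathcal K|$. ∎

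**Corollary VI.3.** For each error set below, every system (1) has $\log N(\epsilon,H)=O(\min\{H,\epsilon^{-\alpha}\})$ for small $\epsilon$ and $\log(1/\epsilon)\le H\le\infty$. Some single-input system attains this order. In the last three rows, $n\ge2$.

| Error set $\mathcal D$ | Exponent $\alpha$ |
|---|---|
| $\{0\}$ | $n$ |
| Box or convex polytope of dimension at least two | $n-1$ |
| $\ell_p$ ball with $1<p\le2$ | $(n-1)/p$ |
| Convex body with $C^{1,1}$ boundary | $(n-1)/2$ |

*Proof.* A polytope is $1$-sharp at any vertex. The unit $\ell_p$ ball is $p$-smooth. It is $p$-sharp at a pole because
$$(1-\|z\|_p^p)^{1/p}\le1-\|z\|^p/p.$$
A convex body with $C^{1,1}$ boundary is $2$-smooth. It is $2$-sharp at a point where it touches an enclosing sphere. Apply Theorems VI.1 and VI.2. ∎

## VII. RESULTS FOR A STEERED VEHICLE

In (5), the input has no effect after the first step. Exponential libraries are also needed without this degeneracy. Consider a constant-speed vehicle with a limited range of headings, moving in a stretching flow with periodic boundaries:
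$$x_{k+1}=\begin{pmatrix}3&0\\0&2\end{pmatrix}x_k+\frac14\begin{pmatrix}\cos u_k\\ \sin u_k\end{pmatrix}+\rho(x_k,u_k)\pmod 1.\tag{10}$$
Here $\mathcal X=\mathbb R^2/\mathbb Z^2$, $\mathcal U=[0,\pi/2]$ and $\mathcal D=\{0\}$. The perturbation $\rho$ is known and periodic in $x$.

**Theorem VII.1.** There are $\rho_0,c,\epsilon_0>0$ such that the following holds whenever $\|\rho\|_{C^2}\le\rho_0$. Every state of (10) can be steered to every other state in a bounded number of steps. Nevertheless,
$$N(\epsilon,H)\ge1.9^{\min\{H,\lfloor c\epsilon^{-1/2}\rfloor\}}\qquad(\epsilon\le\epsilon_0,\ 1\le H\le\infty).$$

The proof is in Appendix B. The obstacles force the input to stay near a saturation limit, from which it cannot correct an earlier rounding error.

We do not know whether the exponent $1/2$ is optimal for (10), or whether smooth systems attain the exact exponents of Corollary VI.3. Our lower bounds make no claim about the particular wheeled robot used in [1].

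## APPENDIX

### A. Proof of Lemma V.1

It suffices to approximate the nonempty sets $K$ within Hausdorff distance less than $\epsilon/4$. Inflating the approximants by $B_{3\epsilon/4}$ then gives (7). For $\alpha=n$, use unions of grid cubes.

Let $\mathcal D$ be $p$-smooth. After a translation, $B_r\subseteq\mathcal D$ for some $r>0$. All possible sets $Y$ lie in a fixed bounded region, which we cover by a constant number of balls of radius $r/2$. We approximate the contribution of each ball separately, so we may assume $Y\subseteq B_{r/2}$.

Let $\gamma_y$ be the gauge of $y+\mathcal D$, and put $\gamma=\inf_{y\in Y}\gamma_y$. Then
$$\{\gamma<1\}\subseteq K\subseteq\{\gamma\le1\}.$$
These gauges are uniformly Lipschitz, and they are bounded away from zero on the boundary of $[-1,1]^n$. If two such functions $\gamma$ differ by at most $t$ on this boundary, their sets are within Hausdorff distance $Ct$. It therefore suffices to approximate $\gamma$ on each of the $2n$ faces.

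Let $x,x'$ lie on one face, and let $\xi_y(x)$ be a subgradient of $\gamma_y$ at $x$. Then
$$\gamma_y(x')\le\gamma_y(x)+\langle\xi_y(x),x'-x\rangle+C\|x'-x\|^p.\tag{11}$$
For $p=1$, this follows from the Lipschitz bound. For $p>1$, the gradient is $\nu/\langle\nu,s\rangle$, where $s=x/\gamma_y(x)$ and $\nu$ is the unit normal at $s$. Since $\langle\nu,s\rangle\ge r/2$, the gradient is uniformly Hölder with exponent $p-1$, which gives (11).

For $0<t\le1$ we have $\|h\|^p\le t+t^{1-2/p}\|h\|^2$. Put $M=Ct^{1-2/p}$, with $C\ge1$ as in (11), and define
$$\tilde\gamma(x')=\inf_{y\in Y,\ x\text{ on the face}}\big[\gamma_y(x)+\langle\xi_y(x),x'-x\rangle+M\|x'-x\|^2\big].$$
Then $\gamma-Ct\le\tilde\gamma\le\gamma$. Moreover, $M\|x'\|^2-\tilde\gamma(x')$ is a supremum of affine functions with coefficients $O(M)$.

Bronshtein's theorem [10] states that the convex functions on an $(n-1)$-cube with supremum norm and Lipschitz constant $O(M)$ have a uniform $t$-net of logarithmic size $O((M/t)^{(n-1)/2})$. Here this equals $O(t^{-(n-1)/p})$. Take $t$ to be a small multiple of $\epsilon$, and keep one set $K$ for each combination of net elements that occurs.

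Finally, let $\mathcal D$ be a polytope of dimension $j\ge2$. Round the components of $Y$ orthogonal to $\mathcal D$ to a grid of spacing $c\epsilon$. This gives $O(\epsilon^{-(n-j)})$ parallel slices. By the case $p=1$ in dimension $j$, each slice contributes $O(\epsilon^{-(j-1)})$ to the logarithmic size. The total is $O(\epsilon^{-(n-1)})$. ∎

### B. Proof of Theorem VII.1

Write $f$ for the right side of (10) and for its lift to $\mathbb R^2$. For small $\rho_0$, each lifted map $f(\cdot,u)$ is a diffeomorphism that stretches distances by a factor between $1.9$ and $3.1$.

**Step 1: Bounded distortion.** We recall the standard estimate for expanding maps. A composition of $i$ such maps has $6^i$ inverse branches $\beta$ on $[0,1)^2$. Each contracts distances by a factor of at least $1.9^i$, and their images partition the torus. Since $\log|\det D_xf|$ is Lipschitz, summing a geometric series shows that $|\det D\beta|$ varies by a bounded factor, independently of $i$. Thus
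$$|\det D\beta(y)|\le C\operatorname{vol}\big(\beta([0,1)^2)\big).\tag{12}$$
Consequently, every Borel set $Z$ satisfies
$$\operatorname{vol}(Z)\le C\max_\beta\operatorname{vol}\{y:\beta(y)\in Z\}.\tag{13}$$
Also, the image of the uniform distribution under such a composition has density at most $C$.

**Step 2: Steering.** For $\rho=0$, the two-step endpoint has input derivatives proportional to $(-3,2)$ and $(-1,1)$ at $u=u'=\pi/4$. These vectors are independent. By the inverse function theorem, the two-step reachable set contains a disc of fixed radius, uniformly in the initial state and in small $\rho$.

By Step 1, this disc contains a preimage of any prescribed point under a fixed iterate of $f(\cdot,0)$. Hence every target is reachable in a fixed number $J$ of steps.

The inverse of the lifted map $f(\cdot,0)$ is a contraction, so $f(\cdot,0)$ has a fixed point $o$. The pairs consisting of a state and $J$ inputs that steer it to $o$ form a compact set. We may therefore choose these inputs as a Borel function of the state.

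**Step 3: Trajectories without shortcuts.** Put
$$T=\min\{H,\lfloor c\epsilon^{-1/2}\rfloor\},\qquad T'=T+\lceil\log_{1.9}(2/\epsilon)\rceil .$$
Given $c_0\in\mathcal X$ and $u_0\in[\pi/3,\pi/2]$, define a reference trajectory $(c_k)$ as follows. Apply $u_0$, then apply $u_k=0$ for $1\le k<T'$, then steer to $o$ in $J$ steps and stay there.

Call $(c_0,u_0)$ *good* if
$$\operatorname{dist}(f(c_k,u),c_j)>9\epsilon\quad\text{for all }u\in\mathcal U,\ k<T,\ j\le T'+J,\ j\ne k+1.\tag{14}$$
Fix $u_0,u,k,j$ with $j\ne k+1$, and let $c_0$ be uniform. We show that the distance in (14) is at most $10\epsilon$ with probability $O(\epsilon^2)$.

Suppose first that $j\le T'$. On each inverse branch, express the trajectory as a function of $y=c_{\max\{j,k\}}$. The lifted map $y\mapsto f(c_k,u)-c_j$ is uniformly Lipschitz. Its lower Lipschitz constant is at least $1.9-1$ if $j\le k$, and at least $1-3.1/1.9^2>0.1$ if $j\ge k+2$. It is therefore within $10\epsilon$ of $\mathbb Z^2$ on a set of area $O(\epsilon^2)$. Now apply (13).

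Suppose next that $j>T'$, so that $c_j$ is a Borel function of $y=c_{T'}$. By Step 1, we may take $c_k$ uniform at the cost of a constant factor. Put
$$Z(y)=\{x:\operatorname{dist}(f(x,u),c_j(y))\le10\epsilon\}.$$
The probability is then
$$\int\sum_\beta|\det D\beta(y)|\,\mathbf 1_{Z(y)}(\beta(y))\,dy,$$
where $\beta$ ranges over the inverse branches from time $T'$ to time $k$. Their images have diameter at most $\epsilon$. By (12), the integrand is at most $C\operatorname{vol}(Z(y)\oplus B_\epsilon)=O(\epsilon^2)$.

Take a union bound over $k$, $j$ and an $\epsilon$-net of $\mathcal U$. The probability that (14) fails is $O(T(T'+J)\epsilon)$, which is at most $1/2$ for small $c$ and $\epsilon$. By Fubini's theorem, there is a state $c_0$ for which at least half of the inputs $u_0\in[\pi/3,\pi/2]$, by length, are good. Fix this state.

**Step 4: The first input is forced.** For a good $u_0$, let $\mathcal O$ be the complement of the closed $2\epsilon$-discs around the reference points. Then $c_0\in\mathrm{Safe}_\epsilon(\mathcal O)$.

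Let $(x_k)$ be any safe trajectory from $c_0$, with inputs $u_k'$. Suppose $x_k$ is within $2\epsilon$ of $c_k$, with $k<T$. Then $x_{k+1}$ is within $6.2\epsilon$ of $f(c_k,u_k')$ and within $2\epsilon$ of some $c_j$. By (14), $j=k+1$. Thus the displacement $e_k=x_k-c_k$ has norm at most $2\epsilon$ for all $k\le T$.

The lifted curve $u\mapsto f(c_k,u)$ is uniformly bi-Lipschitz and has diameter less than $1/2$. Hence $|u_k'-u_k|=O(\epsilon)$, and
$$e_{k+1}=A_ke_k+G_k(u_k'-u_k).$$
Here $A_k$ is within $O(\rho_0)$ of $\operatorname{diag}(3,2)$, and $G_k$ is within $O(\rho_0+\epsilon)$ of $\frac14(-\sin u_k,\cos u_k)$.

Let $\mathcal C=\{\xi:|\xi_1|\le\xi_2\}$. For small $\rho_0$ and $\epsilon$, we have $A_k^{-1}\mathcal C\subseteq\mathcal C$ and $\|A_k^{-1}\|\le1/1.9$. For $1\le k<T$ we also have $G_k\in\mathcal C$ and $u_k'-u_k=u_k'\ge0$. The identity
$$-e_k=A_k^{-1}(-e_{k+1}+G_ku_k')$$
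therefore gives $\operatorname{dist}(-e_k,\mathcal C)\le\operatorname{dist}(-e_{k+1},\mathcal C)/1.9$. It follows that
$$\operatorname{dist}(-e_1,\mathcal C)\le2\epsilon\cdot1.9^{-(T-1)}.$$

Finally, $e_1=G_0(u_0'-u_0)$. Since $u_0\in[\pi/3,\pi/2]$, both $G_0$ and $-G_0$ have distance from $\mathcal C$ bounded below by a positive constant. Hence
$$|u_0'-u_0|\le C\epsilon\cdot1.9^{-T}.$$
The outputs of an $\epsilon$-complete library at $c_0$ must approximate every good $u_0$ to this accuracy. The good inputs have total length at least $\pi/12$, so the library has at least $1.9^T/(C\epsilon)$ members. For small $\epsilon$, this is at least $1.9^T$. ∎
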